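\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ps}[2]{\langle #1 , #2 \rangle}
\newcommand{\co}{\operatorname{co}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sa}{\mathrm{sa}}
\def\epsilon{\varepsilon}

\begin{document}
\title[Multilinear maps without eigenvectors]{Cone-preserving multilinear mappings without eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Gautier and Tudisco, a multilinear map that preserves the interior of a closed normal cone has an eigenvector there if its mode-$j$ Birkhoff contraction ratios $\kappa_j$ have sum less than $1$. We show that, in every order $\nu\geq 2$, the constant $1$ cannot be increased, even if the map has finite projective diameter and only approximate eigenvectors are required. The examples act on the Lorentz cone over $\ell^2$. For bilinear maps of finite projective diameter on this cone we find the exact threshold: the ratios guarantee an eigenvector when $\kappa_1^2+\kappa_2^2+3\kappa_1^2\kappa_2^2\leq 1$, and no pair of upper bounds outside this region does. We then prove that the positive cone of a unital $C^*$-algebra carries a multilinear map of finite projective diameter that preserves the interior and has no eigenvector there if and only if the algebra is not of type~I.
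\end{abstract}

\maketitle

\section{Introduction}
Birkhoff's approach to the Perron-Frobenius theorem \cite{Bi} needs no compactness. If a linear map sends the interior of a closed normal cone into a part of that interior having finite diameter in Hilbert's metric, then it is a strict contraction, and it has an eigenvector however large the diameter is. We refer to Lemmens and Nussbaum \cite{LN} for this theory, and to \cite{AGN} for nonlinear existence results based instead on measures of noncompactness.

Gautier and Tudisco \cite{GT} carried Birkhoff's approach over to multilinear systems $f_i(x_1,\dots,x_\nu)=\lambda_ix_i$ in Banach spaces. They attach a contraction ratio $\kappa_j(f_i)$ to each variable of each map, and obtain existence and uniqueness of a positive solution when the matrix $A=(\kappa_j(f_i))$ has spectral radius $\rho(A)<1$. Related criteria were later given for stochastic tensors \cite{FT} and for matrix norms \cite{GHT}, and the latter paper also discusses their sharpness. Some smallness condition is certainly needed for uniqueness, as the positive $2\times2\times2$ tensors of Friedland, Gaubert and Han \cite{FGH} show. Finite-dimensional examples say nothing about existence, however, since finite projective diameter and Brouwer's theorem then always produce a solution. Both the linear and the finite-dimensional case thus suggest that finite projective diameter alone should give existence.

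We show that this is false, and that existence is lost as soon as $\rho(A)$ is allowed to exceed $1$. For every $\nu\geq2$ and $\epsilon>0$ we construct a system on the Lorentz cone over $\ell^2$, with all $A_{ij}<1$ and $\rho(A)<1+\epsilon$, whose residual is bounded away from zero. All the $f_i$ are equal to one map $f$. If $f$ is required to be symmetric, we obtain examples under any bound $\kappa_j(f)\leq k$ with $k>(\nu^2-\nu+1)^{-1/2}$, to be compared with the sufficient condition $k<1/\nu$ of \cite{GT}. For $\nu=2$ the construction is optimal on Lorentz cones: there, a bilinear map of finite projective diameter has an eigenvector whenever
$$
\kappa_1^2+\kappa_2^2+3\kappa_1^2\kappa_2^2\leq 1 ,
$$
and our examples cover all pairs of bounds outside this region. For symmetric bilinear maps on the Lorentz cone over $\ell^2$, uniqueness therefore ends at $1/2$ and existence at $1/\sqrt3$. Finally, among positive cones of unital $C^*$-algebras, finite projective diameter suffices for existence exactly for the algebras of type~I.

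Fixed point free self-maps of the Hilbert ball go back to Kakutani \cite{Ka}. Lipschitz maps with no approximate fixed points are due to Nowak \cite{No} and Benyamini and Sternfeld \cite{BS}, and Bolibok \cite{Bo} gave an explicit one in Hilbert space. Here the map must come from a multilinear one, with nearly optimal constants. Our mechanism is borrowed from branching processes. It also gives a quadratic polynomial self-map of the Hilbert ball with no approximate fixed points, of which we know no earlier example.

Section \ref{sec:back} fixes the notation and Section \ref{sec:ex} contains the examples. The matching existence theorem for bilinear maps is proved in Section \ref{sec:PF}, and Section \ref{sec:alg} deals with operator algebras.

\section{Background on cones and contraction ratios}\label{sec:back}
Throughout, $C$ is a closed normal cone with nonempty interior $C^\circ$ in a real Banach space $V$, and $x\preceq y$ means $y-x\in C$. For $x,y\in C^\circ$, Hilbert's projective distance $d(x,y)$ is the least $t\geq0$ such that
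\begin{equation}\label{eq:hilbert}
\lambda y\preceq x\preceq \exp(t)\,\lambda y\qquad\text{for some }\lambda>0 .
\end{equation}
A linear map that sends the interior of one such cone into the interior of another does not increase $d$.

We call a multilinear map $f\colon V^\nu\to V$ \emph{positive} if $f((C^\circ)^\nu)\subseteq C^\circ$. Such a map sends $C^\nu$ into $C$, and it is continuous because $C$ is normal and has interior points.

\begin{definition}[Mode-$j$ contraction ratio \cite{GT}]
For a positive multilinear $f$, let $\Delta_j$ be the supremum of $d(f(x),f(y))$ over all $x,y\in(C^\circ)^\nu$ that differ only in the $j$-th entry, and set $\kappa_j(f)=\tanh(\Delta_j/4)$. We call $f$ \emph{uniformly positive} if $\kappa_j(f)<1$ for all $j$.
\end{definition}

By the triangle inequality, $f$ is uniformly positive if and only if $f((C^\circ)^\nu)$ has finite diameter for $d$.

\begin{definition}[Displacement]
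An \emph{eigenvector} of $f$ is a point $x\in C^\circ$ with $f(x,\dots,x)=\lambda x$ for some $\lambda>0$. The \emph{displacement} of $f$ is
$$\delta(f)=\inf\{d(f(x,\dots,x),x): x\in C^\circ\}.$$
\end{definition}

Consider the system of \cite{GT} with $f_1=\dots=f_\nu=f$. Its matrix is $A_{ij}=\kappa_j(f)$, so $\rho(A)=\sum_j\kappa_j(f)$. If $d(f(x_1,\dots,x_\nu),x_i)\leq t$ for all $i$, then $d(x_i,x_1)\leq 2t$, and hence $\delta(f)\leq(2\nu-1)t$. So $\delta(f)>0$ excludes both exact and approximate solutions of the system. For this system, \cite[Thm.~4.6]{GT} reads as follows.

\begin{theorem}[Gautier-Tudisco]\label{thm:GT}
A positive multilinear map with $\sum_j\kappa_j(f)<1$ has an eigenvector, which is unique up to scaling.
\end{theorem}

\begin{remark}
The case $\sum_j\kappa_j(f)=1$ follows from known results if $f$ is uniformly positive and has no zero in $(C\setminus\{0\})^\nu$. Cohen and Fausti \cite[Thm.~2.6]{CF} show that Birkhoff's ratio is also a Lipschitz constant for $\tanh(d/4)$. Hence $x\mapsto f(x,\dots,x)$ takes points at distance $t>0$ to points at distance at most $4\sum_j\artanh(\kappa_j(f)\tanh(t/4))<t$, and the Boyd-Wong theorem \cite{BW} applies.
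\end{remark}

\begin{definition}[Lorentz cone]
Let $H$ be a real Hilbert space and let $W=\R e\oplus H$ be the Hilbert space obtained by adjoining a unit vector $e$. We write $|\cdot|$ for its norm. The \emph{Lorentz cone over $H$} is $L=\{se+v: v\in H,\ |v|\leq s\}$. We put $[se+v,te+w]=st-\ps vw$ and $q(x)=[x,x]$.
\end{definition}

We use the following classical facts. The function $\sqrt q$ is concave on $L$. The positive multiples of the invertible bounded linear maps preserving $q$ and $L$, which we call \emph{automorphisms}, act transitively on $L^\circ$ and preserve $d$. On the ball $\{e+v:|v|<1\}$ the metric $d/2$ is Klein's hyperbolic metric. Thus
\begin{equation}\label{eq:klein}
\cosh\frac{d(x,y)}2=\frac{[x,y]}{\sqrt{q(x)q(y)}},\qquad d(e+v,e+w)\geq 2|v-w| ,
\end{equation}
and in particular $d(e,e+v)=2\artanh|v|$.

\section{Uniformly positive maps with positive displacement}\label{sec:ex}
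We first describe a family of quadratic maps on $\ell^2$ whose displacement can be bounded from below by a scalar computation. We then place one of them on the diagonal of a multilinear map with small contraction ratios.

\subsection{Quadratic maps on a space of trees}
In this section $H=\ell^2(\mathcal T)$, where $\mathcal T$ is the countable set of finite rooted ordered trees in which every vertex has at most two children. Let $o\in H$ be the basis vector of the one-vertex tree. Attaching a new root to one tree defines a linear isometry $S\colon H\to H$. Attaching a new root to an ordered pair of trees defines a bilinear map $(v,w)\mapsto v\vee w$ with $|v\vee w|=|v||w|$. The vector $o$, the range of $S$ and the range of $\vee$ are mutually orthogonal, since they are supported on trees whose root has $0$, $1$ and $2$ children, respectively.

The next lemma adapts the argument which identifies the extinction probability of a Galton-Watson process with the \emph{smallest} fixed point of its generating function \cite[Ch.~I]{AN}.

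\begin{lemma}\label{lem:tree}
Let $v\in H$ and $c_0,c_1,c_2\in\R$. Set $w=c_0o+c_1Sv+c_2\,v\vee v$ and $g(t)=c_0^2+c_1^2t+c_2^2t^2$. Then $|w|^2=g(|v|^2)$ and
$$|w-v|\geq \sqrt t-\sqrt{g(t)}\qquad\text{for all }0\leq t<|v|^2 .$$
\end{lemma}
\begin{proof}
The first claim follows from orthogonality. Let $P_k$ be the coordinate projection onto the trees of height less than $k$, so that $P_0=0$ and $|P_kv|$ increases to $|v|$. We have
$$P_{k+1}w=c_0o+c_1SP_kv+c_2\,P_kv\vee P_kv,$$
whence $|P_{k+1}w|^2=g(|P_kv|^2)$. Take the last $k$ with $|P_kv|^2\leq t$. Then $|P_{k+1}v|>\sqrt t$ and $|P_{k+1}w|\leq\sqrt{g(t)}$, which gives the second claim.
\end{proof}

\begin{corollary}\label{cor:ball}
The quadratic map $G(v)=(1-|v|^2)\,o+(Sv+v\vee v)/\sqrt2$ sends the closed unit ball of $H$ into itself, and $|G(v)-v|\geq 1/400$ on this ball.
\end{corollary}
\begin{proof}
Put $s=|v|^2$, so that $g(t)=(1-s)^2+(t+t^2)/2$. The quantity $|G(v)|^2=g(s)$ is convex in $s$ and equals $1$ at $s=0$ and $s=1$, so the ball is invariant. If $s\leq0.655$, then $|G(v)|^2-|v|^2=(1-s)(1-3s/2)>1/200$. If $s>0.655$, then $1/2-g(1/2)=1/8-(1-s)^2>1/200$, and we use Lemma \ref{lem:tree} with $t=1/2$. In both cases the bound follows from $\sqrt a-\sqrt b\geq(a-b)/2$ for $0\leq b\leq a\leq1$.
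\end{proof}

\subsection{The multilinear construction}
We can now state the main result.

\begin{theorem}[Failure of existence]\label{thm:main}
Let $\nu\geq2$, let $\alpha_1,\dots,\alpha_\nu>0$ have sum $1$, and let
\begin{equation}\label{eq:kj}
k_j>\frac{\alpha_j}{\sqrt{1-\sum_{l\neq j}\alpha_l^2}}\qquad (j=1,\dots,\nu).
\end{equation}
On the Lorentz cone over $\ell^2$ there is a uniformly positive $\nu$-linear map $f$ with $\kappa_j(f)\leq k_j$ for all $j$ and $\delta(f)>0$. If all the $\alpha_j$ are equal, then $f$ can be taken symmetric.
\end{theorem}
\begin{proof}
Since $\sum_j\alpha_j^2<1$, we can choose $\lambda>1$ close to $1$ and $\eta>0$ small so that the numbers $a_j=\lambda\alpha_j$ satisfy
$$\sum_ja_j^2<1-\eta,\qquad t_j:=\frac{a_j}{\sqrt{1-\eta-\sum_{l\neq j}a_l^2}}\leq k_j .$$
Note that $t_j<1$. Fix $\epsilon>0$ with $\epsilon<2(\lambda-1)$ and $\epsilon^4+\nu^2\epsilon^2<\eta$. For $v_1,\dots,v_\nu\in H$ put
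$$p=\sum_{j<l}a_ja_l\ps{v_j}{v_l},\qquad z=\sum_{j\neq l}a_ja_l\,v_j\vee v_l ,$$
and define
\begin{equation}\label{eq:f}
f(e+v_1,\dots,e+v_\nu)=(1+p)\,e+\epsilon^2o+S\Big(\sum_ja_jv_j\Big)+\epsilon z .
\end{equation}
This expression is affine in each $v_j$, so it extends uniquely to a multilinear map $W^\nu\to W$. The extension is symmetric if the $a_j$ are equal.

We first bound the contraction ratios. As $|\sum_ja_jv_j|^2=\sum_ja_j^2|v_j|^2+2p$, the value of $q$ at the vector \eqref{eq:f} is
\begin{equation}\label{eq:qf}
1+p^2-\sum_ja_j^2|v_j|^2-\epsilon^4-\epsilon^2|z|^2 .
\end{equation}
On the convex set $E=\{(v_1,\dots,v_\nu):\sum_ja_j^2|v_j|^2\leq1-\eta\}$ we have $|z|\leq(\sum_ja_j|v_j|)^2\leq\nu$, so \eqref{eq:qf} is positive there. Since $E$ is connected and $f(e,\dots,e)\in L^\circ$, the vector \eqref{eq:f} lies in $L^\circ$ throughout $E$. In particular $f$ maps $(L\setminus\{0\})^\nu$ into $L^\circ$.

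Fix $j$ and vectors $v_l$ with $|v_l|\leq1$ for $l\neq j$, and let $M\colon W\to W$ be the resulting linear map of the $j$-th variable. By the definition of $t_j$, we have $M(e+v)\in L^\circ$ whenever $|v|\leq1/t_j$. With $D(se+v)=se+t_jv$, this shows that $MD^{-1}$ preserves $L^\circ$. Therefore, for $x,y\in L^\circ$,
$$d(Mx,My)\leq d(Dx,Dy)\leq d(Dx,e)+d(e,Dy)\leq4\artanh t_j .$$
Thus $\kappa_j(f)\leq t_j$, and $f$ is uniformly positive.

It remains to prove that $\delta(f)>0$. Let $\mu=\sum_{j<l}a_ja_l$. The vector $f(e+v,\dots,e+v)$ is a positive multiple of $e+G(v)$, where
$$G(v)=\frac{\epsilon^2o+\lambda Sv+2\epsilon\mu\,v\vee v}{1+\mu|v|^2}.$$
If $\delta(f)=0$, then \eqref{eq:klein} provides a sequence $(u_n)$ in the unit ball of $H$ with $|G(u_n)-u_n|\to0$. We may assume that $|u_n|^2\to s$. Applying Lemma \ref{lem:tree} to $u_n$ and letting $n\to\infty$, we find that
$$g(t)=\frac{\epsilon^4+\lambda^2t+4\epsilon^2\mu^2t^2}{(1+\mu s)^2}$$
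satisfies $g(s)=s$ and $g(t)\geq t$ for $0\leq t<s$. The equality forces $s>0$ and $\lambda\leq1+\mu s$. The inequality then shows that $g(t)/t$ has nonpositive derivative at $t=s$, that is, $2\mu s\leq\epsilon$. Hence $2(\lambda-1)\leq\epsilon$, contrary to the choice of $\epsilon$.
\end{proof}

Since $f$ maps $(L\setminus\{0\})^\nu$ into $L^\circ$, the equation $f(x,\dots,x)=\lambda x$ has no nonzero solution on the boundary of $L$ either. Two choices of the $\alpha_j$ show how little room there is in Theorem \ref{thm:GT}.

\begin{corollary}\label{cor:sharp}
Let $\nu\geq2$ and $\epsilon>0$. On the Lorentz cone over $\ell^2$ there are uniformly positive $\nu$-linear maps $f$ and $h$, both with positive displacement, such that
\begin{enumerate}
\item[(i)] $\sum_j\kappa_j(f)<1+\epsilon$;
\item[(ii)] $h$ is symmetric and $\kappa_j(h)<(\nu^2-\nu+1)^{-1/2}+\epsilon$ for all $j$.
\end{enumerate}
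\end{corollary}
\begin{proof}
For (ii) take $\alpha_j=1/\nu$. For (i) take $\alpha_1=1-t$ and $\alpha_j=t/(\nu-1)$ for $j\geq2$. The right side of \eqref{eq:kj} is less than $1$ for $j=1$. Its sum over $j\geq2$ is at most $t/\sqrt{2t(1-t)}$, which tends to $0$ with $t$.
\end{proof}

\begin{remark}
The examples have a finite-dimensional consequence. The $n$-th iterate of $x\mapsto f(x,\dots,x)$ started at $e$ lies in the finite-dimensional space $W_n=\R e\oplus P_nH$, and the orthogonal projection onto $W_n$ preserves $L^\circ$. Compressing $f$ to $W_n$ gives a map with ratios at most $k_j$ whose first $n$ power steps from $e$ all have length at least $\delta(f)$. So, under the bounds $\kappa_j\leq k_j$, the number of steps needed to reach a small residual has no dimension-free bound.
\end{remark}

\section{A sharp Perron-Frobenius theorem for bilinear maps}\label{sec:PF}
Now let $L$ be the Lorentz cone over an arbitrary real Hilbert space $H$. We prove that Theorem \ref{thm:main} is optimal for $\nu=2$. The maps in question need not be contractions, but we will see that they reduce a suitable measure of noncompactness.

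\subsection{A fixed point lemma}
In this section, limits of sequences indexed by $n$ or $k$ are taken along a fixed free ultrafilter, so every bounded sequence in $W$ has a weak limit. Double limits mean $\lim_n\lim_k$. For a bounded sequence $h=(h_n)$ we use the seminorm $\|h\|=\lim_n|h_n|$. If $x_n=m+h_n$ with $h$ weakly null, then $\ps{h_n}e\to0$, and so
\begin{equation}\label{eq:lim}
\lim_nq(x_n)=q(m)-\|h\|^2,\qquad\lim_n\lim_k\,[x_n,x_k]=q(m).
\end{equation}

\begin{definition}[Radius of a sequence]
Let $x=(x_n)$ be a bounded sequence in $L$ with weak limit $m\in L^\circ$, and write $x_n=m+h_n$. The \emph{radius} of $x$ is $r(x)=\|h\|/\sqrt{q(m)}$.
\end{definition}

By \eqref{eq:lim} we have $1-r(x)^2=\lim_nq(x_n)/q(m)$. The radius is therefore unchanged by automorphisms, and by rescaling the $x_n$ with factors bounded away from $0$ and $\infty$. Let $\Sigma=\{e+v:v\in H,\ |v|\leq t_0\}$ with $t_0<1$. For a sequence $x$ in $\Sigma$ we have $r(x)<1$, and \eqref{eq:klein} gives
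\begin{equation}\label{eq:opial}
\lim_n\cosh\frac{d(x_n,y)}2=\frac{\cosh(d(m,y)/2)}{\sqrt{1-r(x)^2}}\qquad(y\in L^\circ).
\end{equation}
The following lemma is Darbo's argument \cite{Da}, carried out in Hilbert's metric.

\begin{lemma}\label{lem:darbo}
Let $F\colon\Sigma\to\Sigma$ be continuous and let $0<c\leq1$. Suppose that, for every sequence $x$ in $\Sigma$, the radius of $(F(x_n))$ is at most $r(x)/(1+c\,r(x)^2)$. Then $F$ has a fixed point.
\end{lemma}
\begin{proof}
For nonempty $\Omega\subseteq\Sigma$, let $\chi(\Omega)$ be the infimum of all $t$ such that $\Omega$ lies within $d$-distance $t$ of a compact convex subset of $\Sigma$. Adding inequalities of the form \eqref{eq:hilbert} shows that the points within distance $t$ of a convex set form a convex set. Hence $\chi(\overline{\co}\,\Omega)=\chi(\Omega)$. We claim that
\begin{equation}\label{eq:chi}
\tanh(\chi(\Omega)/2)=\sup\{r(x):x\text{ is a sequence in }\Omega\}.
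\end{equation}
If $d(x_n,y_n)\leq t$ with the $y_n$ in a compact subset of $\Sigma$, then \eqref{eq:opial} with $y=\lim_ny_n$ gives $r(x)\leq\tanh(t/2)$. Conversely, let $t<\chi(\Omega)$. Choose inductively $x_n\in\Omega$ at distance more than $t$ from $\co\{x_1,\dots,x_{n-1}\}$. The weak limit $m$ is a norm limit of convex combinations of the $x_n$, so $\lim_nd(x_n,m)\geq t$. Now \eqref{eq:opial} with $y=m$ gives $r(x)\geq\tanh(t/2)$. This proves \eqref{eq:chi}.

Define a decreasing sequence of closed convex sets by $K_0=\Sigma$ and $K_{i+1}=\overline{\co}\,F(K_i)$, and let $r_i=\tanh(\chi(K_i)/2)$. Since $r/(1+cr^2)$ is increasing on $[0,1]$, we get $r_{i+1}\leq r_i/(1+cr_i^2)$, so $r_i\to0$. By the inequality in \eqref{eq:klein}, the measure of noncompactness of $K_i$ in the norm tends to $0$ as well. By Kuratowski's intersection theorem, $\bigcap_iK_i$ is nonempty and compact. It is convex and $F$-invariant, so Schauder's theorem applies.
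\end{proof}

\subsection{The exact threshold}
For $k_1,k_2\in[0,1)$ we consider the condition
\begin{equation}\label{eq:cond}
k_1^2+k_2^2+3k_1^2k_2^2\leq1,\qquad\text{or equivalently}\qquad\frac{2k_1^2}{1+k_1^2}+\frac{2k_2^2}{1+k_2^2}\leq1 .
\end{equation}
The gain over Theorem \ref{thm:GT} comes from the next lemma, in which the two arguments of $f$ are moved in orthogonal directions.

\begin{lemma}\label{lem:key}
Let $f$ be a positive bilinear map on $L$ with $f(e,e)=e$ and $\kappa_j(f)\leq k_j<1$, where \eqref{eq:cond} holds. Let $(v_n)$ be a weakly null sequence of unit vectors in $H$. Write
$$f(v_n,e)=a_n,\qquad f(e,v_n)=b_n,\qquad f(v_n,v_n)=u+z_n,$$
where $u$ is the weak limit of $f(v_n,v_n)$. Then $\|a+b+sz\|\leq1$ for all $s\in[0,1]$.
\end{lemma}
\begin{proof}
The sequences $a,b,z$ are weakly null. Put $g_{nk}=f(v_n,v_k)-f(v_k,v_n)$. For every bounded sequence $\zeta$ in $W$ we have
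\begin{equation}\label{eq:orth}
\lim_n\lim_k\ps{g_{nk}}{\zeta_n}=\lim_n\lim_k\ps{g_{nk}}{\zeta_k}=0 .
\end{equation}
Indeed, in the first expression the inner limit is already zero. In the second, the inner limit is the value at $v_n$ of the bounded linear functional $v\mapsto\lim_k\ps{f(v,v_k)-f(v_k,v)}{\zeta_k}$.

Let $t=\pm1/\sqrt2$ and $\xi=a+tz$. With $y=(v_n-v_k)/\sqrt2$ and $y'=t(v_n+v_k)$, bilinearity gives $f(e\pm y,e+y')=e+p\pm w$, where
$$p=t(b_n+b_k),\qquad w=(\xi_n-\xi_k+tg_{nk})/\sqrt2 .$$
In the double limit, $\ps{b_n+b_k}{\xi_n-\xi_k}$ tends to $\lim_n\ps{b_n}{\xi_n}-\lim_k\ps{b_k}{\xi_k}=0$. Together with \eqref{eq:orth} and weak nullity, this shows that the pairwise inner products of $e,p,w$ tend to $0$. For the same reasons, $|p|\to\|b\|$ and $|w|\to\omega$ for some $\omega\geq\|\xi\|$.

The vectors $X_\pm=f(|y|e\pm y,|y'|e+y')$ are values of $f$ on $L\times L$ with the same second argument. By \eqref{eq:klein}, the definition of $\kappa_1$ and continuity,
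$$(1-k_1^2)\,[X_+,X_-]\leq(1+k_1^2)\sqrt{q(X_+)q(X_-)} .$$
Since $|y|,|y'|\to1$, we have $X_\pm-(e+p\pm w)\to0$. Hence $q(X_\pm)\to1-\|b\|^2-\omega^2\geq0$ and $[X_+,X_-]\to1-\|b\|^2+\omega^2$. In the limit the last display becomes $\omega^2\leq k_1^2(1-\|b\|^2)$. This and the same argument in the second variable yield
\begin{equation}\label{eq:two}
\|a+tz\|\leq k_1\sqrt{1-\|b\|^2},\qquad\|b+tz\|\leq k_2\sqrt{1-\|a\|^2}
\end{equation}
for $t=\pm1/\sqrt2$. By convexity, \eqref{eq:two} holds for all $|t|\leq1/\sqrt2$.

By \eqref{eq:cond} there are $\alpha_j\geq2k_j^2/(1+k_j^2)$ with $\alpha_1+\alpha_2=1$. These inequalities can be rewritten as $(1+\alpha_2)k_1\leq(1-\alpha_2^2)^{1/2}$ and $(1+\alpha_1)k_2\leq(1-\alpha_1^2)^{1/2}$. So \eqref{eq:two} and the Cauchy-Schwarz inequality give
$$(1+\alpha_2)\|a+tz\|+\alpha_2\|b\|\leq1,\qquad(1+\alpha_1)\|b+tz\|+\alpha_1\|a\|\leq1 .$$
Adding these and using the triangle inequality, we obtain $\|2a+2b+3tz\|\leq2$. As $2/3<1/\sqrt2$, we may take $t=2s/3$.
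\end{proof}

\begin{theorem}[Bilinear existence threshold]\label{thm:bilinear}
Let $k_1,k_2\in[0,1)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:cond} holds, then every positive bilinear map $f$ on a Lorentz cone with $\kappa_1(f)\leq k_1$ and $\kappa_2(f)\leq k_2$ has an eigenvector.
\item[(ii)] If \eqref{eq:cond} fails, then some such map on the Lorentz cone over $\ell^2$ has $\delta(f)>0$. It can be taken symmetric when $k_1=k_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), put $m_j=2k_j^2/(1+k_j^2)$ and $\alpha_j=m_j/(m_1+m_2)$, so that $0<\alpha_j<m_j$. The right side of \eqref{eq:kj} equals $\sqrt{\alpha_j/(2-\alpha_j)}<k_j$, and Theorem \ref{thm:main} applies.

For (i), let $\Delta<\infty$ be the diameter of $f(L^\circ\times L^\circ)$. For $t_0$ close to $1$, the map $F(x)=f(x,x)/\ps{f(x,x)}e$ sends $\Sigma$ continuously into itself. Choose $\theta\in[1/2,1)$ with $\cosh(\Delta/2)\leq1/(1-\theta^2)$. We verify the hypothesis of Lemma \ref{lem:darbo} with $c=1/\theta-1$.

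Let $x$ be a sequence in $\Sigma$ with radius $r$, and let $R$ be the radius of $(F(x_n))$, which is also that of $(f(x_n,x_n))$. If $r=0$, then $x$ converges in norm and $R=0$, so suppose that $0<r<1$. Automorphisms applied to the arguments and to the values of $f$ change neither the radii nor $\kappa_j(f)$ nor $\Delta$. We may therefore assume that the weak limit of $x$ is $e$ and that $f(e,e)=e$. Up to an error tending to $0$ in norm, we then have $x_n=e+rv_n$ with $(v_n)$ as in Lemma \ref{lem:key}. In the notation of that lemma,
\begin{equation}\label{eq:diag}
f(e+sv_n,e+sv_n)=(e+s^2u)+s(a_n+b_n+sz_n).
\end{equation}

For $s=1$ these vectors, say $X_n$, lie in $L$, and so does their weak limit $e+u$. Put $\sigma=\sqrt{q(e+u)}$. The choice of $\theta$ gives $(1-\theta^2)[X_n,X_k]\leq\sqrt{q(X_n)q(X_k)}$, and by \eqref{eq:lim} this implies
\begin{equation}\label{eq:theta}
\|a+b+z\|\leq\theta\sigma .
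\end{equation}
Next take $s=r$ in \eqref{eq:diag}. As $e+r^2u=(1-r^2)e+r^2(e+u)$, the concavity of $\sqrt q$ yields
$$\frac Rr=\frac{\|a+b+rz\|}{\sqrt{q(e+r^2u)}}\leq\frac{\|a+b+rz\|}{1-r^2+r^2\sigma}.$$
If $\sigma\geq1/\theta$, then Lemma \ref{lem:key} gives $R/r\leq1/(1+cr^2)$. If $\sigma\leq1/\theta$, we interpolate between $\|a+b\|\leq1$ and \eqref{eq:theta} to get
$$\frac Rr\leq\frac{1-r+r\theta\sigma}{1-r^2+r^2\sigma}.$$
The right side is a monotone function of $\sigma\in[0,1/\theta]$. Its values at the endpoints are $1/(1+r)$ and $1/(1+cr^2)$, and the second is the larger because $c\leq1$. In both cases $R\leq r/(1+cr^2)$. Hence $F$ has a fixed point, which is an eigenvector of $f$.
\end{proof}

\begin{remark}
For $k_1=k_2=k$, condition \eqref{eq:cond} says that $k\leq1/\sqrt3$. Uniqueness is lost earlier, by the same symmetry breaking as in \cite{FGH}. Take $H=\R$ and $f(e+v,e+w)=(1+k_1k_2vw)e+k_1v+k_2w$. In coordinates where $L=\R^2_+$, this is the entrywise product of $(1+k_1v,1-k_1v)$ and $(1+k_2w,1-k_2w)$, so $\kappa_j(f)=k_j$. When $k_1+k_2>1$ there are three eigenvectors $e+v$, given by $v=0$ and $v^2=(k_1+k_2-1)/(k_1k_2)$.
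\end{remark}

\begin{remark}
We have determined the exact region only for $\nu=2$ and Lorentz cones. For symmetric $\nu$-linear maps on arbitrary cones as in Section \ref{sec:back}, Theorem \ref{thm:GT} and Corollary \ref{cor:sharp} place the critical ratio for existence between $1/\nu$ and $(\nu^2-\nu+1)^{-1/2}$. We do not know whether it equals the upper bound.
\end{remark}

\section{Application to operator algebras}\label{sec:alg}
The integral operators of \cite[Sec.~5]{GT} act on cones of nonnegative continuous functions, which are the positive cones of commutative $C^*$-algebras. We now take for $C$ the positive cone of any unital $C^*$-algebra $\A$, with $V=\A_\sa$ its self-adjoint part, and decide when the examples of Section \ref{sec:ex} can occur.

Recall that $\A$ is \emph{of type I} if its bidual is a von Neumann algebra of type I. We need three known results.
\begin{enumerate}
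\item[(a)] In a von Neumann algebra $M$ of type I, the identity is a sum of orthogonal abelian projections. If $p$ is a finite sum of these, then $pMp$ is a finite direct sum of algebras $\mathcal C(X_k,M_k(\mathbb C))$ with $X_k$ compact Hausdorff \cite[Sec.~V.1]{Ta}.
\item[(b)] If $\A$ is not of type I, then some $C^*$-subalgebra of $\A$ has the CAR algebra $M_{2^\infty}$ as a quotient (Glimm, Sakai; see \cite[Sec.~6.7]{Pe}).
\item[(c)] A unital completely positive map from a separable nuclear $C^*$-algebra into a quotient of a unital $C^*$-algebra has a unital completely positive lift (Choi-Effros). A unital completely positive map from a unital $C^*$-subalgebra of $\A$ into the algebra $\mathcal B(\mathcal H)$ of bounded operators on a Hilbert space extends to such a map on $\A$ (Arveson). See \cite{BO}.
\end{enumerate}

The next lemma combines these results with the Effros-St{\o}rmer projection onto a spin factor \cite{ES}. Glimm's and Arveson's theorems are used together in a similar way by Brown \cite{Br}.

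\begin{lemma}\label{lem:retract}
Suppose that $\A$ is not of type I, and let $L\subseteq W$ be the Lorentz cone over $\ell^2$. There are linear maps $J\colon W\to V$ and $Q\colon V\to W$ with $J(L^\circ)\subseteq C^\circ$, $Q(C^\circ)\subseteq L^\circ$ and $QJ=\mathrm{id}$.
\end{lemma}
\begin{proof}
By (b) there is a surjective $*$-homomorphism $\pi\colon\A_0\to M_{2^\infty}$ with $\A_0\subseteq\A$. After adjoining the unit we may assume that $1\in\A_0$. Represent $M_{2^\infty}$ unitally on a Hilbert space $\mathcal H$. By (c), $\pi$ has a unital positive right inverse $\Lambda\colon M_{2^\infty}\to\A_0$ and a unital positive extension $\Psi\colon\A\to\mathcal B(\mathcal H)$.

The CAR algebra contains a sequence $(s_n)$ of anticommuting self-adjoint unitaries. For real $v\in\ell^2$, the element $s(v)=\sum_nv_ns_n$ satisfies $s(v)^2=|v|^2$. Finitely many $s_n$ generate a finite group. Averaging a state over conjugation by these groups and taking a weak$^*$ cluster point, we obtain a state $\tau$ of $\mathcal B(\mathcal H)$ with $\tau(s(v)y)=\tau(ys(v))$ for all $v$ and $y$. Anticommutation then gives $\tau(s(v))=0$ and $\tau(s(v)s(w))=\ps vw$. Define
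$$J(te+v)=\Lambda(t1+s(v)),\qquad Qx=\tau(\Psi x)\,e+w,$$
where $w\in\ell^2$ is determined by $\ps wv=\tau(s(v)\Psi x)$ for all $v$. Then $QJ=\mathrm{id}$ and $J(L)\subseteq C$. For a unit vector $v$ and $x\in C$, the projection $p=(1-s(v))/2$ satisfies $\tau(p\,\Psi x)=\tau(p\,\Psi x\,p)\geq0$. This says that $\ps wv\leq\tau(\Psi x)$, so $Q(C)\subseteq L$. Since $Je=1$ and $Q1=e$, both maps send interior points to interior points.
\end{proof}

\begin{theorem}[Type I dichotomy]\label{thm:alg}
Let $C$ be the positive cone of a unital $C^*$-algebra $\A$.
\begin{enumerate}
\item[(i)] If $\A$ is of type I, then every uniformly positive multilinear map on $C$ has an eigenvector.
\item[(ii)] If $\A$ is not of type I, then Theorem \ref{thm:main} and Corollary \ref{cor:sharp} hold with $C$ in place of the Lorentz cone.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), take $f$ from Theorem \ref{thm:main} and set $\tilde f(x_1,\dots,x_\nu)=Jf(Qx_1,\dots,Qx_\nu)$. As $J$ and $Q$ do not increase $d$, we have $\kappa_j(\tilde f)\leq\kappa_j(f)$ and
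$$d(\tilde f(x,\dots,x),x)\geq d(f(Qx,\dots,Qx),Qx)\geq\delta(f).$$

The proof of (i) follows the Dunford-Pettis pattern: we show that the normalized map is weakly compact and takes weakly convergent sequences to norm convergent ones. Fix a state $\varphi$ of $\A$. Since $f$ is uniformly positive, there is $c\geq1$ with
\begin{equation}\label{eq:dom}
c^{-1}\varphi(f(x))1\preceq f(x)\preceq c\,\varphi(f(x))1\qquad(x\in C^\nu).
\end{equation}
Let $G(x)=f(x,\dots,x)$ and $K=\{x\in V:c^{-1}1\preceq x\preceq c1\}$. The function $\varphi\circ G$ is bounded away from $0$ and $\infty$ on $K$, and $F=G/(\varphi\circ G)$ maps $K$ into itself. We seek a fixed point of $F$.

\emph{Step 1: two estimates.} Let $M=\A^{**}$, and extend $f$ to $(M_\sa)^\nu$ by taking weak$^*$ limits in one variable after another. Since $C$ is weak$^*$ dense in the positive cone of $M$, the extension preserves that cone and satisfies \eqref{eq:dom} on it. The functional $\omega(y)=\sum_j\varphi(f(1,\dots,y,\dots,1))$, with $y$ in the $j$-th place, is positive and normal on $M$. It defines a seminorm on $M_\sa$ by
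$$N(h)=\inf\{\omega(y):y\in M_\sa,\ -y\preceq h\preceq y\}.$$
Let $0\preceq x,x'\preceq c1$ and $-y\preceq x-x'\preceq y$. Positivity and \eqref{eq:dom} give
$$\pm f(x',\dots,x',x-x',x,\dots,x)\preceq c^\nu\varphi(f(1,\dots,y,\dots,1))\,1 .$$
Summing over the position of $x-x'$, we obtain
\begin{equation}\label{eq:lip}
\|G(x)-G(x')\|\leq c^\nu N(x-x').
\end{equation}

Given $0<\epsilon<1$, choose $p$ as in (a) with $\omega(1-p)\leq\epsilon^2$, and put $p'=1-p$. Let $h\in M_\sa$ with $\|h\|\leq1$. Expanding $b^*b\succeq0$ for $b=\epsilon^{1/2}hp\mp\epsilon^{-1/2}p'$ gives $\pm(php'+p'hp)\preceq\epsilon p+\epsilon^{-1}p'$. Also $\pm p'hp'\preceq p'$. Hence, for all $h\in M_\sa$,
\begin{equation}\label{eq:cut}
N(h-php)\leq(\omega(1)+2)\,\epsilon\,\|h\| .
\end{equation}
The Hermitian $k\times k$ matrices have a real basis of positive semidefinite matrices. Using (a) and expanding in such bases, we find a compact Hausdorff space $Y$ and a Banach space isomorphism $U\colon\mathcal C(Y,\R)\to(pMp)_\sa$ that takes nonnegative functions to positive elements.

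\emph{Step 2: $F(K)$ is relatively weakly compact.} For a normal state $\psi$ of $M$, the form $\psi(f(Ug_1,\dots,Ug_\nu))$ is nonnegative on nonnegative functions. It is therefore the integral of $g_1\otimes\dots\otimes g_\nu$ against a unique positive Radon measure $\mu_\psi$ on $Y^\nu$ (cf.\ \cite{Fr}). Indeed, approximation by partitions of unity shows that the form is nonnegative on each pointwise nonnegative element of the algebraic tensor product, and the theorems of Stone-Weierstrass and Riesz apply. The same reasoning and \eqref{eq:dom} give $\mu_\psi\leq c\mu_\varphi$.

The linear map $T(g_1\otimes\dots\otimes g_\nu)=f(Ug_1,\dots,Ug_\nu)$ thus satisfies $\|Tg\|\leq c\|g\|_{L^1(\mu_\varphi)}$, and it extends to a bounded operator on $L^2(\mu_\varphi)$. The set $\{G(pxp):x\in K\}$ lies in the image under $T$ of a ball of this Hilbert space, so it is relatively weakly compact. By \eqref{eq:lip} and \eqref{eq:cut}, $G(K)$ lies within distance $c^{\nu+1}(\omega(1)+2)\epsilon$ of it. By a lemma of Grothendieck \cite[Ch.~XIII]{Di}, a set lying arbitrarily close to weakly compact sets is relatively weakly compact. So $G(K)$ and $F(K)$ are relatively weakly compact in $M_\sa$, and hence in its closed subspace $V$.

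\emph{Step 3: weak convergence becomes norm convergence.} Suppose that $x_n\to x$ weakly in $K$, and put $h_n=x_n-x$. The functions $g_n=U^{-1}(ph_np)$ are uniformly bounded and tend to $0$ pointwise. Since $\pm ph_np\preceq U|g_n|$, dominated convergence gives $N(ph_np)\leq\omega(U|g_n|)\to0$. As $\epsilon$ in \eqref{eq:cut} is arbitrary, $N(h_n)\to0$. By \eqref{eq:lip}, $F(x_n)\to F(x)$ in norm.

Finally, $K_1=\overline{\co}\,F(K)\subseteq K$ is $F$-invariant, and it is weakly compact by Step 2 and Krein's theorem. By Step 3 and the Eberlein-\v{S}mulian theorem, $F(K_1)$ is norm compact. Schauder's theorem now yields a fixed point.
\end{proof}

\begin{example}
Commutative algebras are of type I. On the cone of nonnegative continuous functions on a compact Hausdorff space, finite projective diameter therefore gives an eigenvector in every order, with no bound on $\sum_j\kappa_j(f)$ and no continuous kernel. On the other hand, $\mathcal B(\mathcal H)$ is not a $C^*$-algebra of type I when $\mathcal H$ is infinite-dimensional. So, for each $k>1/\sqrt3$, the cone of positive semidefinite operators on such a space carries a symmetric, uniformly positive bilinear map with $\kappa_1=\kappa_2\leq k$ and no approximate eigenvectors.
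\end{example}

\end{document}
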